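# Reading Intrinsic Timescales from the Firing Rate Distribution in the Mean-Field Theory of Poisson Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Activity in a random recurrent network varies across neurons and across time. Dynamic mean-field theory computes both the firing rate distribution and the single-neuron autocorrelation function from the network parameters. We ask how much the first says about the second when the parameters are unknown. We consider one effective population of Poisson neurons with constant external input, an unknown monotone nonlinearity, and a known log-concave synaptic filter of unbounded support. For stationary mean-field solutions whose correlations settle on a plateau, and under mild regularity assumptions, we prove that the rate distribution determines the asymptotic timescale. It also determines the nonlinearity, up to voltage units, and the entire autocorrelation function up to one bit: at most two states share a rate distribution. If there are two, they lie on opposite sides of the instability that marks the onset of chaos in noise-driven rate networks, and every state beyond this instability has such a twin. For a single-exponential filter, we characterize all attainable rate distributions and show that the autocorrelation functions of twins differ only by a shift of the time lag. Finally, for exponential and error function nonlinearities, a state maximizes the asymptotic timescale at fixed mean and maximal firing rate if and only if it lies exactly at the instability.

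## I. Introduction

Cortical neurons fire at widely different average rates [1], and their activity fluctuates on characteristic intrinsic timescales [2]. Random network models account for both observations, usually by separate arguments. The rate distribution is the image of a static Gaussian input under the transfer function of the neuron [3], a relation that has been inverted to estimate transfer functions from data [4]. Timescales follow from the self-consistent autocorrelation function of dynamic mean-field theory (DMFT) [5].

In autonomous rate networks, the timescale diverges at the onset of chaos [5]. Poisson spiking turns this divergence into a crossover [6]. With additive noise, the timescale peaks at the onset of chaos in the weak-noise limit [7, 8], but beyond it for stronger noise [7].

Van Meegen and van Albada [9] obtained both observables from a single DMFT for networks of generalized linear model (GLM) neurons. They found a maximum of the timescale for an error function nonlinearity and left its relation to chaos open. Their calculation runs from parameters to observables. Approaches that run in the opposite direction start from time-resolved statistics, such as power spectra [10] or cross-correlations [11].

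In this paper, we ask whether the rate distribution, which contains no temporal information, already determines the dynamics. The question is natural for the networks of [9] because the same synapses generate the static and the dynamic variability, and the rates themselves set the strength of the spiking noise.

First, we eliminate the nonlinearity and the couplings from the DMFT in favor of the rate distribution. Second, we prove that the resulting equation has at most two solutions. This holds for a class of filters for which the usual analogy with a particle in a potential [5–8] is not available. Third, for the two nonlinearities of [9], we locate the maximum of the timescale at fixed firing rate, without assuming weak noise.

Several tools are borrowed. We use monotone iteration as in the theory of convex elliptic problems [12], and the method of moving planes [13]. We control odd eigenfunctions with the derivative of the solution, as in [14]. We control the second eigenfunction with total positivity [15], which has been applied to linearized convolution equations in [16]. The count of solutions comes from a convexity inequality that transfers this spectral information from two solutions to their difference.

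We begin with the closed equation and the timescale, then count the states, and lastly turn to specific nonlinearities. The Appendix contains the technical proofs.

## II. From the Rate Distribution to the Timescale

### A. Self-consistency problem

Each neuron spikes as a Poisson process with intensity $\lambda(t)=\phi(V(t))$. The voltage $V$ is the input filtered with a kernel $\kappa$. We consider one effective population with constant external input, which includes the balanced random GLM networks of [9]. In DMFT, $V$ is a stationary Gaussian process with [9]

$$\mu_V=\bar\kappa(\bar g\nu+\mu_{\rm ext}),\qquad C_V=(g\bar\kappa)^2\,K*(\nu\delta+R).\tag{1}$$

Here $\nu=\langle\lambda\rangle$ and $R(\tau)=\langle\lambda(0)\lambda(\tau)\rangle$. The parameters $\bar g$ and $g^2>0$ are the scaled mean and variance of the couplings. Furthermore, $\bar\kappa=\int\kappa$ and $K(\tau)=\bar\kappa^{-2}\int\kappa(t)\kappa(t+\tau)\,dt$. The smooth part of the spike train autocorrelation function is $\hat C_x=R-\nu^2$.

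We make three assumptions throughout.

1. The filter $\kappa\ge0$ is integrable, log-concave, and positive on a half-line. Examples are exponential, alpha, and difference-of-exponentials filters, with or without delay.
2. The nonlinearity $\phi$ is nonnegative, nondecreasing, nonconstant, and locally absolutely continuous. Both $\langle\phi(V)^2\rangle$ and $\langle\phi'(V)^2\rangle$ are finite.
3. The limit $q=C_V(\infty)$ exists.

By the first assumption, $K$ is an even, positive, Lipschitz probability density with Fourier transform $\hat K\ge0$. It is log-concave because convolution preserves log-concavity [17]. Since $K(\tau)<K(0)$ for $\tau\ne0$, it follows that $K'<0$ almost everywhere on $(0,\infty)$.

### B. Eliminating the parameters

The plateau $q$ is the spectral mass of $C_V$ at zero frequency, so $C_V-q$ is positive definite. Letting $\tau\to\infty$ in Eq. (1) gives $q=(g\bar\kappa)^2R(\infty)\ge(g\bar\kappa\nu)^2>0$. We can thus write

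$$\lambda(t)=\psi(z+u(t)),\qquad \psi(x)=\phi(\mu_V+\sqrt q\,x).$$

The static variable $z$ is standard normal. The independent Gaussian process $u$ has autocorrelation function $v=C_V/q-1$ and variance $s=v(0)$.

We call the pair $(\psi,v)$ a *state*. It fixes the law of the spike train. It forgets only the origin and unit of the voltage and how the mean input is split between $\bar g\nu$ and $\mu_{\rm ext}$.

The time-averaged rate of a neuron is $f(z)$, where $f=\mathcal N_s*\psi$ and $\mathcal N_s$ is the centered normal density with variance $s$. Since $f$ is increasing, the rate distribution $p$ determines it [3, 4]:

$$f=P^{-1}\circ\Phi .$$

Here $P$ and $\Phi$ are the distribution functions of $p$ and of $z$. We write $\sigma_\nu^2$ for the variance of $p$, so that $\langle f^2\rangle=\nu^2+\sigma_\nu^2$.

Let $X$ and $Y$ be centered and jointly Gaussian with variance $1+s$ and covariance $\rho$. Mehler's formula states that $\langle\psi(X)\psi(Y)\rangle=\sum_nf_n^2\rho^n/n!$, where

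$$f_n=\partial_x^n\langle\psi(x+X)\rangle\big|_{x=0}=\partial_x^n\langle f(x+z)\rangle\big|_{x=0}=\langle f(z)\,\mathrm{He}_n(z)\rangle$$

and $\mathrm{He}_n$ are the Hermite polynomials. The coefficients $f_n$ depend on $p$ alone. So do

$$F(\rho)=\frac1{\langle f^2\rangle}\sum_{n\ge0}\frac{f_n^2}{n!}\rho^n,\qquad G(x)=F(1+x)-1,\qquad D=\frac{\nu}{\nu^2+\sigma_\nu^2}.$$

We have $F(1)=1$, $R=\langle f^2\rangle F(1+v)$, and $q=(g\bar\kappa)^2\langle f^2\rangle$. Dividing Eq. (1) by $q$ therefore removes the coupling:

$$v=K*G(v)+DK,\qquad \hat C_x-\sigma_\nu^2=(\nu^2+\sigma_\nu^2)\,G(v).\tag{2}$$

A nonconstant polynomial cannot be both nonnegative and monotone, so infinitely many $f_n$ are nonzero. Hence $G(0)=0$ and all higher Taylor coefficients of $G$ are positive. In particular, both $G$ and $G'$ are strictly increasing and convex on $[0,s]$. The second assumption gives $G'(s)<\infty$.

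The argument can be reversed. Let $S(p)$ be the set of $s>0$ such that $f=\mathcal N_s*\psi$ for some $\psi$ that satisfies the second assumption with a centered voltage of variance $1+s$. This $\psi$ is unique, because the $f_n$ fix its Hermite expansion. Smoothing $\psi$ shows that $s\in S(p)$ implies $(0,s]\subset S(p)$. Thus, **the states with rate distribution $p$ correspond one-to-one to the positive definite solutions of Eq. (2) with $v(\infty)=0$ and $v(0)\in S(p)$.**

### C. Timescale

The slope of $G$ at zero is

$$m=G'(0)=\frac{\langle f'^2\rangle}{\langle f^2\rangle}=\frac1{\nu^2+\sigma_\nu^2}\int\frac{\mathcal N_1\big(\Phi^{-1}(P(r))\big)^2}{p(r)}\,dr.\tag{3}$$

**Result 1.** *In every state, $m<1$, and $v$ is positive and strictly decreasing on $[0,\infty)$. Moreover, $\hat C_x(\tau)-\sigma_\nu^2=e^{-\tau/\tau_\infty+o(\tau)}$, where $\tau_\infty>0$ is the unique solution of*

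$$m\int K(\tau)\,e^{\tau/\tau_\infty}\,d\tau=1.\tag{4}$$

The proof is given in Appendix A. For a single-exponential filter with time constant $\tau_{\rm m}$, Eq. (4) reads

$$\tau_\infty=\frac{\tau_{\rm m}}{\sqrt{1-m}} .$$

In [9], the place of $m$ is taken by the product of $g^2$ and a gain. Eq. (3) shows that this product can be read from the rate distribution. For example, $m=\sigma^2$ for lognormal rates whose logarithm has variance $\sigma^2$.

External Poisson input, treated as in [9], only shifts the mean and increases $D$. It leaves Eqs. (3) and (4) unchanged.

### D. Multiple populations

Consider several populations with a common filter and an irreducible matrix $(g^{\alpha\beta})^2$. The same normalization gives

$$v^\alpha=K*\sum_\beta\Pi^{\alpha\beta}\big[G^\beta(v^\beta)+D^\beta\delta\big],$$

where $\Pi^{\alpha\beta}\propto(g^{\alpha\beta})^2\langle(f^\beta)^2\rangle$ has unit row sums. All populations share one $\tau_\infty$. It is given by Eq. (4) with $m$ replaced by the Perron root $\bar m$ of the matrix $\Pi^{\alpha\beta}m^\beta$ (Appendix A). The row sums of this matrix imply

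$$\min_\beta m^\beta\le\bar m\le\max_\beta m^\beta .$$

The rate distributions therefore constrain the timescale even if the connectivity is unknown. From here on, we return to one population.

## III. Twin States

### A. Linearized problem

We call an even continuous function $W\ge m$ with $W(\infty)=m<1$ a *weight*. Let $T_W=W^{1/2}KW^{1/2}$ on $L^2(\mathbb R)$, where $K$ acts by convolution. We denote its norm by $\Lambda(W)$ and its norm on odd functions by $\Lambda_{\rm odd}(W)$.

The weight of a state is $W=G'(v)$. We call the state *subcritical*, *critical*, or *supercritical* if $\Lambda=\Lambda(W)$ is below, equal to, or above one.

For a single-exponential filter, Eq. (1) also describes a rate network driven by white noise [6, 7]. In that network, $\Lambda>1$ is the mean-field criterion for chaos, because it means that $-\tau_{\rm m}^2\partial_\tau^2+1-W$ has a negative eigenvalue [7].

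Appendix B proves the following facts.

- **(a)** If $\Lambda(W)\ge1$, it is a simple eigenvalue with a positive eigenfunction $e_1$. With $\chi=W^{1/2}e_1$, we then have $\int\chi\,K*(Wy)=\Lambda(W)\int\chi y$ for all $y\in L^2$.
- **(b)** Both $\Lambda$ and $\Lambda_{\rm odd}$ are nondecreasing and convex in $W$. If $W_1<W_2$ everywhere and $\Lambda(W_1)\ge1$, then $\Lambda(W_2)>\Lambda(W_1)$.
- **(c)** Every state satisfies $\Lambda_{\rm odd}(G'(v))<1$.
- **(d)** If $\Lambda_{\rm odd}(W)<1$, then $T_W$ has at most one eigenvalue in $[1,\infty)$.

### B. Number of states

**Result 2.** *For a given filter, at most two states share a rate distribution. If there are two, then $v_-(\tau)<v_+(\tau)$ for all $\tau$, the lower state is subcritical, and the upper state is supercritical.*

*Every supercritical state belongs to such a pair. Its twin solves Eq. (1) with the same couplings and the same external input, with $\phi$ replaced by a Gaussian smoothing of $\phi$.*

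#### 1. At most two states

Let $v_1\ne v_2$ be states with the same $p$, and hence the same $G$ and $D$. By Result 1, their difference $d=v_2-v_1$ lies in $L^2$. It satisfies

$$d=K*(Wd),\qquad W=\int_0^1G'(v_1+td)\,dt\le\tfrac12\big[G'(v_1)+G'(v_2)\big].\tag{5}$$

The inequality holds because $G'$ is convex. Facts (b) and (c) now give $\Lambda_{\rm odd}(W)<1$.

By Eq. (5), $W^{1/2}d$ is an eigenfunction of $T_W$ with eigenvalue one. By (d), this is the largest eigenvalue. Thus $\Lambda(W)=1$, and by (a), $d$ has a strict sign, say $d>0$. It follows that $G'(v_1)<W<G'(v_2)$, and (b) gives

$$\Lambda(G'(v_1))<1<\Lambda(G'(v_2)).$$

Any two distinct states with the same $p$ therefore lie strictly on opposite sides of $\Lambda=1$. This excludes a third state. It also shows that a critical state has no twin.

#### 2. Construction of the twin

Given a state $(\psi,v)$, we iterate

$$v_0=0,\qquad v_{n+1}=K*G(v_n)+DK.\tag{6}$$

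The iterates increase and stay strictly below $v$. They are positive definite, because products of positive definite functions are positive definite and $\hat K\ge0$. Their limit $v_-\le v$ solves Eq. (2) and has $s_-=v_-(0)\in S(p)$. It is therefore a state, with nonlinearity $\psi_-=\mathcal N_{s-s_-}*\psi$. Since $f$ is unchanged, the same $\mu_V$ and $q$ correspond to the same $g$, $\bar g$, and $\mu_{\rm ext}$.

It remains to show that $v_-\ne v$ if $\Lambda>1$. Otherwise, $d_n=v-v_n>0$ tends to zero in $L^2$, and uniformly by Dini's theorem. Fix $\xi\in(1/\Lambda,1)$. For large $n$, convexity gives

$$d_{n+1}\ge K*(G'(v_n)d_n)\ge\xi\,K*(G'(v)d_n).$$

By (a), $\int\chi d_{n+1}\ge\xi\Lambda\int\chi d_n$, which contradicts $d_n\to0$. ∎

The autocorrelation function does not determine the rate distribution in return. If $\psi\le2\nu$, the nonlinearity $2\nu-\psi(-x)$ has the same $f_n^2$. It yields the same $\hat C_x$, but its rate distribution is the mirror image of $p$ about $\nu$.

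### C. Single-exponential filter

For $K=e^{-|\tau|/\tau_{\rm m}}/(2\tau_{\rm m})$, the inverse problem has an explicit solution. Define

$$U(x)=\int_0^x[y-G(y)]\,dy .$$

**Result 3.** *For a single-exponential filter, the states with rate distribution $p$ correspond one-to-one to the roots $s\in S(p)$ of*

$$U(s)=\frac{D^2}{8\tau_{\rm m}^2}.\tag{7}$$

*The sign of $\Lambda-1$ is that of $G(s)-s$, and for $\tau\ge0$*

$$\tau=\tau_{\rm m}\int_{v(\tau)}^s\frac{dx}{\sqrt{2U(x)}}.\tag{8}$$

*In particular, twins satisfy $\hat C_x^-(\tau)=\hat C_x^+(\tau+\tau_0)$ for some $\tau_0>0$ and all $\tau\ge0$.*

#### 1. From states to roots

We set $\tau_{\rm m}=1$ and use energy conservation as in [5, 7]. Eq. (2) becomes $\ddot v=v-G(v)$ for $\tau>0$, with $\dot v(0^+)=-D/2$. Since $v$ and $\dot v$ vanish at infinity, $\dot v^2=2U(v)$. This gives Eqs. (7) and (8). The shift follows because twins have the same $U$.

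Differentiating the equation of motion shows that $y=|\dot v|$ satisfies

$$y=K*(Wy)+2[s-G(s)]K,\qquad W=G'(v).$$

If $\Lambda\ge1$, integration against $\chi$ gives the claimed sign. If $\Lambda<1$, then $y=2[s-G(s)]\sum_n(KW)^nK$, which forces $s>G(s)$. The condition $G(s)=s$ is the transition criterion of [7].

#### 2. From roots to states

We must show that Eq. (8) defines a positive definite function. Let $s\in S(p)$ be a root and $\psi$ the corresponding nonlinearity. Appendix C provides $b>0$ and a positive definite $\rho$, nonincreasing in $|\tau|$, with

$$\rho=b\,K*(F(\rho)+D\delta),\qquad\rho(0)=1+s.$$

This is Eq. (1) for $\phi=\psi$, $\mu_V=0$, $C_V=\rho$, and some coupling. Its plateau $a$ obeys $b=b(a)=a/F(a)$. By Result 1, it also obeys $aF'(a)<F(a)$. Energy conservation gives

$$E(a)\equiv\int_a^{1+s}[x-b(a)F(x)]\,dx-\tfrac18b(a)^2D^2=0 .$$

The condition $aF'(a)<F(a)$ defines an interval on which $b'>0$. On this interval,

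$$E'(a)=-b'(a)\Big[\int_a^{1+s}F+\tfrac14bD^2\Big]<0 .$$

The point $a=1$ belongs to the interval, because $U(s)>0$ forces $m<1$. By Eq. (7), $E(1)=0$. Hence $a=b=1$, and $v=\rho-1$ is the desired state. ∎

#### 3. Shape of the autocorrelation function

Expanding $\dot v=-\sqrt{2U(v)}/\tau_{\rm m}$ for small $v$ gives the local decay rate

$$-\frac{d}{d\tau}\ln G(v)=\frac1{\tau_\infty}\Big[1+\frac{G''(0)}2\Big(\frac1m-\frac1{3(1-m)}\Big)v+O(v^2)\Big].$$

For any nonlinearity, the leading deviation from exponential decay vanishes exactly at $m=3/4$, that is, at $\tau_\infty=2\tau_{\rm m}$. This is consistent with the single-exponential shape reported in [9] for a network with about this timescale.

For $\tau_\infty>2\tau_{\rm m}$, the decay rate approaches its limit from below. The autocorrelation function is then not a positive mixture of exponentials, since such mixtures have nonincreasing decay rates.

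## IV. Exponential and Error Function Nonlinearity

We now consider the nonlinearities of [9], $\phi=c_1e^{V-\theta}$ and $\phi=c_1\Phi(V-\theta)$, with a general filter. Up to a rescaling of the voltage, both families are closed under Gaussian smoothing, so twins stay within them. We fix the filter and the mean rate $\nu$. For the error function, we also fix the maximal rate $c_1$. The couplings and the external input are otherwise free.

In both cases, $R=\mathcal F(\rho)$ for a fixed power series $\mathcal F$ with nonnegative coefficients:

- For the exponential, $\rho=C_V$ and $\mathcal F(\rho)=\nu^2e^\rho$.
- For the error function, $\rho=C_V/(1+C_V(0))<1$ and $\mathcal F(\rho)=c_1^2\Pr(X<h,\,Y<h)$. Here $X$ and $Y$ are standard normal with correlation $\rho$, and $\Phi(h)=\nu/c_1$.

The states are the positive definite solutions of $\rho=b\,K*(\mathcal F(\rho)+\nu\delta)$, with arbitrary $b>0$, that have a plateau $a=\rho(\infty)$. In terms of $\Delta=\rho-a$,

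$$\Delta=\mathcal A_a(\Delta)\equiv\frac a{\mathcal F(a)}\,K*\big[\mathcal F(a+\Delta)-\mathcal F(a)+\nu\delta\big],\tag{9}$$

and the weight is $W=b\mathcal F'(\rho)$.

The plateau labels the rate distributions, since $f=\nu e^{\sqrt az-a/2}$ or $f=c_1\Phi\big((h+\sqrt az)/\sqrt{1-a}\big)$, respectively. The variance $\sigma_\nu^2=\mathcal F(a)-\nu^2$ increases strictly with $a$. So does $m=a\mathcal F'(a)/\mathcal F(a)$, because $\ln\mathcal F$ is strictly convex in $\ln a$, and hence so does $\tau_\infty$. As long as $m<1$, the prefactor $a/\mathcal F(a)$ increases as well. In this range, $\mathcal A_a(\Delta)$ increases strictly with $a$ for $\Delta\ge0$.

### A. Maximum of the timescale

**Result 4.** *Within either family, at fixed filter and mean rate (and fixed $c_1$ for the error function), a state maximizes $\tau_\infty$ if and only if it is critical. The same holds for $\sigma_\nu$. There is at most one critical state.*

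First, let $(a,\Delta)$ be critical and suppose that another state has $\tilde a>a$. By monotonicity and convexity,

$$\tilde\Delta=\mathcal A_{\tilde a}(\tilde\Delta)>\mathcal A_a(\tilde\Delta)\ge\Delta+K*\big(W(\tilde\Delta-\Delta)\big).$$

Integration against $\chi$ with $\Lambda=1$ gives $\int\chi(\tilde\Delta-\Delta)>\int\chi(\tilde\Delta-\Delta)$, which is impossible. Result 2 excludes another state with $\tilde a=a$. A critical state is thus the unique maximizer.

Second, consider a state that is not critical. Passing to its twin if necessary, we may assume $\Lambda<1$. Choose $\xi>1$ with $\xi^2\Lambda<1$. The Neumann series in $L^2$ gives a positive solution of

$$y=\Delta+\xi^2K*(Wy).$$

By this equation, $y$ is continuous and vanishes at infinity. Choose $\varepsilon\in(0,\xi-1)$ so small that $\mathcal F'(\rho+\varepsilon y)\le\xi\mathcal F'(\rho)$. For $\tilde a>a$ sufficiently close to $a$,

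$$\mathcal A_{\tilde a}(\Delta+\varepsilon y)\le(1+\varepsilon)\mathcal A_a(\Delta+\varepsilon y)\le(1+\varepsilon)\big[\Delta+\varepsilon\xi K*(Wy)\big]\le\Delta+\varepsilon y .$$

The iteration of $\mathcal A_{\tilde a}$ from zero therefore stays below $\Delta+\varepsilon y$. As in Eq. (6), it converges to a state. This state has the larger plateau $\tilde a$, so the original state is not a maximizer. ∎

### B. Exponential nonlinearity: exact number of states

**Result 5.** *For every filter satisfying the first assumption and every $\nu>0$, there is a $\sigma_*\in(0,1)$ with the following property. The lognormal distribution with mean $\nu$ and log-variance $\sigma^2$ is the rate distribution of exactly two states if $0<\sigma<\sigma_*$, of one critical state if $\sigma=\sigma_*$, and of no state if $\sigma>\sigma_*$.*

Lognormal rates force $f$, and hence $\psi$, to be exponential. It thus suffices to consider this family, for which $a=m=\sigma^2$.

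For $0<A<B$, Appendix C provides a connected set $\Sigma$ of states on which $\rho(0)$ ranges over $[A,B]$. The parameter $b$ is continuous on $\Sigma$. So is $a$, which is the root of $ae^{-a}=b\nu^2$ in $(0,1)$. Monotone functions that converge locally uniformly and at infinity converge uniformly. Hence $\Lambda$ is also continuous on $\Sigma$.

Fix $A$ with $Ae^A<1$. States with $\rho(0)=A$ are subcritical, since $W=ae^{\rho-a}\le Ae^A$.

Now consider states with $\rho(0)=B$, and put $I=\nu+\int_{-1}^1\mathcal F(\rho)$. Because $\rho$ decreases in $|\tau|$, we have $B\le b\,(K(0)+1)I$. On the other hand, $\rho\ge bK(2)I$ on $[-1,1]$. Thus $\rho\ge\gamma B$ on this interval, with $\gamma=K(2)/(K(0)+1)$, and

$$B\ge2K(1)\,b\nu^2e^{\gamma B}.$$

Consequently, $b$ and $a$ tend to zero as $B\to\infty$. For large $B$, the plateau $a$ lies below that of a fixed state with $\rho(0)=A$. The $\Delta$ of that state bounds the iteration of $\mathcal A_a$ from zero, which yields a second state with plateau $a$ and $\rho(0)<A$. By Result 2, the states with $\rho(0)=B$ are supercritical.

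It follows that $\Sigma$ contains a critical state. By Result 4, this state is unique and its plateau $\sigma_*^2$ is maximal. The closed subsets $\{\Lambda\le1\}$ and $\{\Lambda\ge1\}$ cover $\Sigma$ and meet in a single point, so both are connected. Letting $B\to\infty$, we obtain a supercritical state for every $a\in(0,\sigma_*^2)$. Result 2 supplies its twin and excludes further states. ∎

### C. Error function nonlinearity: existence of the critical state

For a single-exponential filter and fixed $\nu/c_1$, a critical state exists whenever $c_1\tau_{\rm m}$ is sufficiently large. To see this, note that $G$ depends on $a$ but not on $c_1$, whereas $D\propto1/c_1$.

Since $\mathcal F'(1^-)=\infty$, there is an $a_1<1$ with $m=1$. For $a$ slightly below $a_1$, the equation $G(s)=s$ has a positive root $s(a)\in S(p)$. This root is continuous in $a$ and tends to zero as $a\to a_1$.

Fix one such $a$. For large $c_1\tau_{\rm m}$, we have $U(s(a))>D^2/(8\tau_{\rm m}^2)$. The inequality is reversed as $a\to a_1$. Equality holds at some point in between, and Result 3 gives a critical state.

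## V. Discussion

We showed that the static and dynamic variability of a random Poisson network are not independent predictions of DMFT. For one population and a known log-concave filter, the rate distribution fixes the asymptotic timescale and leaves at most two choices for the law of the spike train. In particular, the integrated timescale $\tau_c$ of [9] can take at most two values.

The two choices have a simple interpretation. Temporal input fluctuations smooth the nonlinearity, and a time average reveals only the smoothed result. The same rates can thus arise from a sharp nonlinearity with large fluctuations or from a soft nonlinearity with small ones. The first network is supercritical and the second subcritical. Neither the rates nor $\tau_\infty$ can tell them apart.

Result 4 addresses the question of [9] about the location of the maximal timescale. At fixed mean rate, a maximum lies exactly at $\Lambda=1$, however strong the spiking noise. This does not conflict with the displaced peak in [7], where the nonlinearity is odd and the noise amplitude is fixed externally. The parameter scans in [9] also vary the mean rate, so their maxima need not be critical. Moreover, $\Lambda>1$ signals chaos in the associated rate network; we make no claim about the sensitivity of individual spike times.

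All results concern stationary solutions of the mean-field equations. We have not addressed their dynamical stability or finite-size effects. For multiple populations, we obtained only the asymptotic timescale. Fact (d) relies on log-concavity, so the number of states remains open for a sum of a fast and a slow synaptic filter.

Because Eq. (2) has no free parameters once the filter is known, it can be used to reject the model class as a whole. For example, no admissible nonlinearity and no coupling strength produces lognormal rates with $\sigma\ge1$. A mismatch between a recorded rate distribution and a recorded autocorrelation function would point to features absent here, such as heterogeneous neuron parameters, spike-history effects, structured connectivity, or slow external input.

## Appendix

### A. Shape of the voltage autocorrelation function

#### 1. The bound on $m$ and positivity

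Let $\mu$ be the spectral measure of $v$. The function $G(v)-mv$ is a series in powers of $v$ with positive coefficients, so it is positive definite. Eq. (2) therefore implies

$$(1-m\hat K)\,\mu\ge D\hat K\,\frac{d\omega}{2\pi}.$$

If $m\ge1$, then $1-m\hat K\le1-\hat K=O(\omega^2)$, and $\mu$ has infinite mass near zero. Hence $m<1$.

Since $R\ge0$, Eq. (1) gives $v\ge-1$. The function $G$ is convex on $[-1,s]$, so $v\ge mK*v+DK$. Iterating this inequality yields $v\ge DK>0$.

#### 2. Monotonicity

We use moving planes [13]. For $t>0$ and $x,x'>t$, define

$$d_t(x)=v(2t-x)-v(x),\qquad H_t(x,x')=K(x-x')-K(x+x'-2t)\ge0 .$$

Eq. (2) gives

$$d_t(x)=\int_t^\infty H_t(x,x')\big[G(v(2t-x'))-G(v(x'))\big]dx'+D\big[K(2t-x)-K(x)\big].\tag{A1}$$

The last term is strictly positive. The bracket under the integral is nonnegative where $d_t\ge0$, and at least $G'(v)d_t$ elsewhere.

Choose $L$ and $m'<1$ with $G'(v)\le m'$ on $[L,\infty)$. Let $N_t=\{x\in(t,L):d_t(x)<0\}$. The negative part of $d_t$ satisfies

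$$\sup d_t^-\le\big(m'+K(0)G'(s)|N_t|\big)\sup d_t^- .$$

Thus $d_t\ge0$ whenever $|N_t|$ is small enough, and Eq. (A1) then gives $d_t>0$.

The set of $t>0$ with $d_t\ge0$ contains $[L,\infty)$ and is closed in $(0,\infty)$. It is also open, because $d_{t_0}>0$ implies $|N_t|\to0$ as $t\to t_0$. It is therefore all of $(0,\infty)$, and $v$ is strictly decreasing.

#### 3. Decay rate

Let $M(k)=\int K(\tau)e^{k\tau}d\tau$, and let $k_0\in(0,\infty]$ be the limiting slope of $-\ln K$. On $[0,k_0)$, the function $M$ increases continuously from one to infinity. For finite $k_0$, the divergence follows from $K(\tau)\ge K(0)e^{-k_0|\tau|}$. Hence Eq. (4) has a unique solution.

For $0<k<1/\tau_\infty$, choose $m'>m$ with $m'M(k)<1$. Outside a bounded interval, $G(v)\le m'v$. Therefore $v\le m'K*v+Ce^{-k\tau}$ for some constant $C$. Iteration gives $v\le Ce^{-k\tau}/(1-m'M(k))$.

For $k>1/\tau_\infty$, choose $L$ with $m\int_{-L}^LKe^{k\tau}d\tau\ge1$. Choose $\varepsilon>0$ such that $y=v-\varepsilon e^{-k\tau}\ge0$ on $[-L,0]$. For $\tau\ge0$,

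$$y(\tau)\ge m\int_{-L}^LK(t)\,y(\tau-t)\,dt .$$

Since $m<1$, the infimum of $y$ on $[-L,\infty)$ cannot be negative, so $v\ge\varepsilon e^{-k\tau}$ there. Together with $G(v)\sim mv$, the two bounds prove Result 1.

#### 4. Multiple populations

Let $l>0$ be the left Perron vector of $\Pi^{\alpha\beta}m^\beta$, and put $\bar v=\sum_\alpha l_\alpha v^\alpha$. The spectral argument above, applied to $\bar v$, gives $\bar m<1$.

We can then iterate $v^\alpha\ge K*\sum_\beta\Pi^{\alpha\beta}(m^\beta v^\beta+D^\beta\delta)$ to obtain $v^\alpha>0$. By irreducibility and $K>0$, the same iteration gives $v^\alpha(\tau)\ge\varepsilon\int_{\tau-1}^{\tau+1}\bar v$ for some $\varepsilon>0$.

Both decay estimates apply to $\bar v$ with $\bar m$ in place of $m$. Since also $v^\alpha\le\bar v/l_\alpha$, every population has the decay rate of $\bar v$.

### B. Spectrum of the linearized problem

#### 1. Facts (a) and (b)

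The operator $T_W$ is self-adjoint and nonnegative. It differs from $mK$ by a compact operator, because $W^{1/2}-m^{1/2}$ and $\hat K$ vanish at infinity. By Weyl's theorem, its spectrum above $m$ consists of isolated eigenvalues of finite multiplicity. Its kernel is strictly positive, so (a) follows from the Perron–Frobenius theorem. Being simple and positive, $e_1$ is even.

With $K^{1/2}$ denoting the operator square root,

$$\Lambda(W)=\sup_{\|y\|=1}\int W\,(K^{1/2}y)^2 .$$

The same formula with odd $y$ gives $\Lambda_{\rm odd}$. Both are suprema of increasing linear functionals of $W$, and the first supremum is attained if $\Lambda(W)\ge1$. This proves (b). It also shows that $\Lambda$ is continuous under uniform convergence of $W$.

#### 2. Fact (c)

By Eq. (2), $v$ is Lipschitz. On $(0,\infty)$, the function $y=-\dot v$ is therefore nonnegative, bounded, and integrable. Differentiating Eq. (2) gives, with $W=G'(v)$,

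$$y(x)=\int_0^\infty H_0(x,x')W(x')y(x')\,dx'-DK'(x).$$

On odd functions, $T_W$ acts through the nonnegative kernel $W^{1/2}H_0W^{1/2}$ on the half-line. If $\Lambda_{\rm odd}\ge1$, it is an eigenvalue with a nonnegative eigenfunction $e$. Integration against $W^{1/2}e$ then gives

$$(1-\Lambda_{\rm odd})\int_0^\infty W^{1/2}e\,y=-D\int_0^\infty W^{1/2}e\,K'>0,$$

although the left side is not positive. Hence $\Lambda_{\rm odd}<1$.

#### 3. Fact (d)

We use the compound kernel argument of Gantmacher and Krein [15]. Suppose that the two largest eigenvalues satisfy $\Lambda_1>\Lambda_2\ge1$. Since $\Lambda_{\rm odd}<1$, all their eigenfunctions are even. They are also continuous.

Consider $T_W\otimes T_W$ on antisymmetric functions of $(x_1,x_2)$. This space splits into two invariant subspaces. On $e_1\wedge e_1^\perp$ the norm is $\Lambda_1\Lambda_2$, and on $e_1^\perp\wedge e_1^\perp$ it is at most $\Lambda_2^2$. The top eigenspace therefore consists of the functions

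$$e_1(x_1)e(x_2)-e(x_1)e_1(x_2),\qquad T_We=\Lambda_2e .$$

On the region $x_1<x_2$, $y_1<y_2$, the kernel of this operator is a positive multiple of

$$K(x_1-y_1)K(x_2-y_2)-K(x_1-y_2)K(x_2-y_1),$$

which is nonnegative by log-concavity. Taking absolute values on $x_1<x_2$ thus cannot decrease the quadratic form. Hence some nonzero top eigenfunction is nonnegative on this region.

For the corresponding $e$, the ratio $e/e_1$ is nondecreasing. It is also even, and therefore constant. This contradicts $e\perp e_1$.

### C. Solutions with prescribed variance

Let $F$ be a power series with nonnegative coefficients that converges at $B$. Let $D>0$ and $0<A\le B$. We construct a connected set of solutions $(\rho,b)$ of

$$\rho=b\,K*(F(\rho)+D\delta)$$

on which $\rho(0)$ takes every value in $[A,B]$. Each $\rho$ is nonnegative, positive definite, and nonincreasing in $|\tau|$.

We use Browder's theorem [18]: if $X$ is a nonempty compact convex subset of a locally convex space and $\Psi:[A,B]\times X\to X$ is continuous, then $\{(t,y):\Psi(t,y)=y\}$ contains a connected set that projects onto $[A,B]$. For $A=B$, this is the Schauder–Tychonoff theorem.

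Let $X$ consist of the nonnegative positive definite functions $y$ that are nonincreasing in $|\tau|$, have $y(0)=1$, and have Lipschitz constant at most

$$\frac{\|K'\|_1F(B)+D\|K'\|_\infty}{DK(0)} .$$

This set is convex, and it is compact under locally uniform convergence by the Arzelà–Ascoli theorem. Define

$$\Psi(t,y)=\frac{Y}{Y(0)},\qquad Y=K*\big(F(ty)+D\delta\big).$$

Composition with $F$ and convolution with $K$ preserve positive definiteness and monotonicity in $|\tau|$. The bound $Y(0)\ge DK(0)$ gives the required Lipschitz constant. Thus $\Psi$ maps into $X$, and it is continuous by dominated convergence. Each fixed point yields a solution $\rho=ty$ with $b=t/Y(0)$.
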